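# A Short Proof of the Age of Information Formula for Correlated Systems with Probabilistic Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sensors that report on several information processes through one bufferless server. Packets arrive as Poisson processes and have exponential service times with a common rate. An arriving packet preempts the one in service with a probability that depends only on its own sensor. Erbayat, Maatouk, Zou, and Subramaniam used a stochastic hybrid system to find the average Age of Information (AoI) of every process that is sampled at a positive rate. We give a short proof of their formula for all arrival rates, correlation probabilities, and preemption probabilities. Letting the service clock run through idle periods cuts time into independent frames. The age is then a geometric sum of frame lengths with two boundary terms, and its mean follows from Wald's identity and one explicit density. The proof needs no stationary distribution of the server, no linear system, and no second moments.

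## I. Introduction

A monitor in a sensor network is useful only while its information is recent. The Age of Information (AoI) measures this by the time since the newest delivered update was generated [2]. When sensors observe overlapping phenomena, one packet may refresh several processes, so the age of each process depends on the traffic of all sensors [3]. Preemption adds a trade-off: it puts a newer packet in service, but may discard one that carries information the new packet lacks.

Erbayat et al. [1] quantified this trade-off for sensor-dependent preemption probabilities. Their main theorem is a closed form for the average AoI, on which their optimization of these probabilities rests. Their proof uses the stochastic hybrid system (SHS) method of Yates and Kaul [4]. It sets up three discrete states and seven transitions with reset maps, finds the stationary distribution, and then solves a $4\times4$ linear system symbolically.

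Related queues have been analyzed by other methods. Doğan and Akar [5] obtain the age distribution of a multi-source M/PH/1/1 queue with a preemption matrix. Their model covers this one after the packets are regrouped, and their solution is a matrix expression computed from a Markov fluid queue. Moltafet et al. [6] use a semi-Markov chain and moment generating functions for probabilistic preemption between packets of the same source. Kesidis et al. [7] treat bufferless systems by Palm calculus and renewal theory.

Our argument draws on two established ideas. The first is to keep an exponential clock running when it has nothing to serve. This is uniformization, and its closest use in AoI analysis is the "fake update" device of [4] for fully preemptive servers. The second is to find the age by looking backward through the Poisson inputs, as Maranzatto and Michelen [8] do for gossip networks; see also [9] for preemptive memoryless networks. In the present model a packet can be blocked, so its fate depends on the past as well as the future. We handle this by noting that the dependence never crosses a tick of the service clock.

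The formula is due to [1], and the contribution of this paper is its proof:

- We cut time at all ticks of the service clock and describe the resulting independent frames by one density (Lemma 1).
- We derive the formula from this density by Wald's identity (Theorem 1). The assumptions are those of [1]: Poisson arrivals, a common exponential service rate, no buffer, preemption probabilities set by the arriving packet's sensor, and a positive sampling rate for the process. No result of [1] or of SHS theory is used.

## II. System Model

There are $N$ sensors, $M$ processes, and one server without a buffer. Sensor $i$ generates packets as a Poisson process of rate $\lambda_i$, independently of the other sensors, and $\lambda_C=\sum_i\lambda_i$. Service times are independent and exponential with rate $\mu>0$.

A packet from sensor $i$ carries information on process $j$ with probability $c_{ij}\in[0,1]$. If it finds the server idle, it enters service. Otherwise it replaces the packet in service with probability $r_i\in[0,1]$, and is dropped with probability $1-r_i$. Given the sensor, the content of a packet and its preemption decision are independent, and different packets are independent.

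Fix a process $j$, and call a packet *informative* if it carries information on $j$. The age $\Delta_j(t)$ is $t$ minus the generation time of the newest informative packet delivered by time $t$. We assume $\sum_i c_{ij}\lambda_i>0$, since otherwise process $j$ is never updated.

We work in steady state, with inputs defined on the whole time axis, and write $\Delta_j=\mathbb E[\Delta_j(0)]$ for the average AoI. Appendix A records the routine fact that this is also the long-run time average and the limiting expected age from any initial state.

## III. Age of Information Analysis

We toss each packet's preemption coin when the packet is generated, and call the packet *preemptive* if the coin permits preemption. By Poisson splitting, the classes of packets form independent Poisson streams. We need the rates

$$
a=\sum_{i=1}^N r_ic_{ij}\lambda_i,\qquad
b=\sum_{i=1}^N(1-r_i)c_{ij}\lambda_i,\qquad
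p=\sum_{i=1}^N r_i\lambda_i .
$$

These are the rates of informative preemptive packets, informative non-preemptive packets, and all preemptive packets. We also put $s=\mu+\lambda_C$.

We generate service completions from a Poisson clock of rate $\mu$ that is independent of the arrivals. At each *tick*, the packet in service is delivered, if there is one. By memorylessness, this is the system of Section II.

Call the interval between consecutive ticks a *frame*. **Every frame starts with an empty server**, so what happens in it depends only on its length and on its own arrivals. The frames are therefore independent and identically distributed (i.i.d.), with mean length $1/\mu$.

A frame delivers at most one packet, at its end. Call the frame *successful* if it delivers an informative packet. In that case, let $W$ be the time from the start of the frame to the generation of that packet.

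**Lemma 1.** *For a single frame and $w>0$,*

$$
\mathbb P(\text{successful},\,W\in dw)=\frac{\mu}{\mu+p}\left(ae^{-\mu w}+be^{-sw}\right)dw. \tag{1}
$$

*Proof.* Let the frame start at time $0$. Once a packet arrives, the server stays busy until the frame ends. Hence a packet arriving at time $w$ enters service in this frame in exactly two cases:

- It is preemptive, and $(0,w)$ contains no tick. The latter has probability $e^{-\mu w}$.
- It is non-preemptive, and $(0,w)$ contains no tick and no arrival. The latter has probability $e^{-sw}$.

The packet is then delivered if and only if the next tick precedes the next preemptive arrival, which has probability $\mu/(\mu+p)$.

Informative packets of the two kinds arrive at rates $a$ and $b$, and the Poisson inputs before, at, and after $w$ are independent. So the right side of (1) is the expected number of informative packets that are generated in $dw$ and delivered at the end of this frame. That number is $0$ or $1$, which proves (1). ∎

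Integrating (1) against $1$ and $w$ gives the success probability $q>0$ and the conditional mean of $W$:

$$
q=\frac{\mu}{\mu+p}\left(\frac a\mu+\frac bs\right),\qquad
\mathbb E[W\mid\text{successful}]=\frac{a/\mu^2+b/s^2}{a/\mu+b/s}. \tag{2}
$$

**Theorem 1** ([1, Theorem 1]). *In the system of Section II, for every process $j$ with $\sum_i c_{ij}\lambda_i>0$,*

$$
\Delta_j=\frac{\mu(\mu+\lambda_C)^2+\sum_{i=1}^N\left(\mu\lambda_Cc_{ij}(1-r_i)+(\mu+\lambda_C)^2r_i\right)\lambda_i}
{\mu(\mu+\lambda_C)\sum_{i=1}^N(\lambda_Cr_i+\mu)c_{ij}\lambda_i}. \tag{3}
$$

*Proof.* Look backward from time $0$. The time $R$ since the last tick is exponential with mean $1/\mu$. Number the completed frames $1,2,\dots$ from the most recent one. They are i.i.d., with lengths $L_1,L_2,\dots$. Let $K$ be the first successful frame in this order, so that $\mathbb E[K]=1/q$.

The monitor holds the packet delivered by frame $K$. That packet was generated $W_K$ after the frame began, so

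$$
\Delta_j(0)=R+L_1+\dots+L_K-W_K .
$$

The event $\{K\ge k\}$ depends only on frames $1,\dots,k-1$, and is therefore independent of $L_k$. This gives Wald's identity $\mathbb E[L_1+\dots+L_K]=\mathbb E[K]/\mu$. Frame $K$, being the first success in an i.i.d. sequence, has the law of a frame conditioned on success. Thus

$$
\Delta_j=\frac1\mu+\frac1{\mu q}-\mathbb E[W\mid\text{successful}]. \tag{4}
$$

Insert (2) and multiply by $a/\mu+b/s$. The terms $a/\mu^2$ cancel, leaving

$$
\left(\frac a\mu+\frac bs\right)\Delta_j
=\frac{\mu+p}{\mu^2}+\frac b{\mu s}-\frac b{s^2}
=\frac{\mu+p}{\mu^2}+\frac{\lambda_Cb}{\mu s^2}.
$$

Hence

$$
\Delta_j=\frac{s^2(\mu+p)+\mu\lambda_Cb}{\mu s\,(sa+\mu b)}.
$$

This is (3), because $sa+\mu b=\sum_i(\lambda_Cr_i+\mu)c_{ij}\lambda_i$. ∎

The proof also explains the formula. By the two cases in Lemma 1, a fraction $\theta=\mu b/(sa+\mu b)$ of the delivered informative packets are non-preemptive, and (4) can be written as

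$$
\Delta_j=\frac1{\mu q}+\theta\left(\frac1\mu-\frac1{\mu+\lambda_C}\right). \tag{5}
$$

The first term is the mean time between informative deliveries. The second is a penalty for non-preemptive packets. Such a packet must be the first arrival of its frame, so it is generated on average $1/(\mu+\lambda_C)$ after the frame starts, rather than $1/\mu$.

With $\hat\lambda_j=\sum_i c_{ij}\lambda_i$, the two extreme policies discussed in [1] follow from (5):

- **Full preemption** (all $r_i=1$). Here $\theta=0$ and $q=\hat\lambda_j/s$, so
$$\Delta_j=\frac{\mu+\lambda_C}{\mu\hat\lambda_j}.$$
- **No preemption** (all $r_i=0$). Here $\theta=1$ and again $q=\hat\lambda_j/s$, so
$$\Delta_j=\frac{\mu+\lambda_C}{\mu\hat\lambda_j}+\frac{\lambda_C}{\mu(\mu+\lambda_C)}.$$

Since (3) is a ratio of affine functions of $(r_1,\dots,r_N)$, minimizing $\sum_j\Delta_j$ is the sum-of-linear-ratios problem posed in [1]. The iteration bound given there for this problem [1, Theorem 2] substitutes the coefficients of (3) into a general branch-and-bound estimate of Jiao and Ma [10]. We do not revisit that application.

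## IV. Conclusion

We reproved the average AoI formula of [1] for a bufferless correlated system with Poisson arrivals, exponential service, and sensor-dependent preemption. The ticks of the service clock, including those in idle periods, divide time into i.i.d. frames. The average age then depends on a frame only through its mean length, its success probability, and the mean generation time of its informative packet. The last two come from a single two-term density.

## Appendix A

We check that the usual definitions of average AoI agree with the steady-state mean.

The steady-state age $\Delta_j(t)$ is a fixed measurable function of the Poisson inputs shifted by $t$. Homogeneous Poisson processes with i.i.d. marks are ergodic under time shifts, and $\Delta_j<\infty$ by Theorem 1. Birkhoff's ergodic theorem therefore gives

$$
\frac1T\int_0^T\Delta_j(t)\,dt\longrightarrow\Delta_j\quad\text{almost surely.}
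$$

Now start a second system at time $0$ in any state, with all initial timestamps in $[-D,0]$ for a constant $D$. Drive it with the same inputs, and call its age $\Delta_j'(t)$. Both servers are empty after the first positive tick. The two ages therefore coincide from the end $\tau$ of the first successful frame that starts after time $0$, and $\mathbb E[\tau]=1/\mu+1/(\mu q)<\infty$.

Before $\tau$, both ages lie in $[0,Z]$, where $Z=\tau+D+\Delta_j(0)$ is integrable. Thus

$$
|\Delta_j'(t)-\Delta_j(t)|\le Z\,\mathbf 1\{t<\tau\}.
$$

It follows that the time average of $\Delta_j'$ converges almost surely to $\Delta_j$, and, by dominated convergence, that $\mathbb E[\Delta_j'(t)]\to\Delta_j$.
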